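\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{mathpazo}
\usepackage{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\emph{#1.} }{\hfill$\square$\vspace{5pt}}
\newcommand{\property}[2]{\vspace{5pt}\noindent\textbf{#1:} #2\vspace{5pt}}

\begin{document}

\title{A short proof of the characterization of agreeable rules in division problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A non-disposable commodity is divided among agents whose preferences have a unique peak and are otherwise arbitrary. Arribillaga and Bonifacio showed that \emph{unanimity}, \emph{non-obvious manipulability} (in its worst-case form), \emph{own-peak-onliness}, and the \emph{equal division guarantee} characterize the agreeable rules. We give a simpler proof of this theorem. It rests on the observation that \emph{non-obvious manipulability} and the \emph{equal division guarantee} are jointly equivalent to the \emph{equal division lower bound}. This removes incentives from the statement, and the theorem then follows without determining the option sets of the rule.

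\bigskip

\noindent\emph{JEL classification:} D70, D82.

\noindent\emph{Keywords:} division problem, obvious manipulations, agreeable rules, equal division lower bound.
\end{abstract}

\section{Introduction}

In a division problem, a group of agents must share a fixed amount of a divisible commodity, none of which can be discarded. A rule selects the shares on the basis of reported preferences. Following \cite{sprumont1991}, most work on this problem takes preferences to be single-peaked and asks that no misreport ever be profitable. \cite{troyan2020} ask for less: misreports may pay, provided that this cannot be seen by comparing best cases or by comparing worst cases. Rules that pass their test are called ``non-obviously manipulable''.

\cite{ab2025a} bring the worst-case part of this test to division problems with single-peaked preferences. In a second paper, \cite{ab2025b} assume only that each preference has a unique peak. The main result there, their Theorem~4, combines non-obvious manipulability with three other properties. ``Unanimity'' gives all agents their peaks when this is feasible. ``Own-peak-onliness'' lets an agent's preference affect their own share only through its peak. The ``equal division guarantee'' gives an equal share to any agent whose peak is that share. The four properties characterize the ``agreeable'' rules, under which the members of a suitably selected coalition receive their peaks and everybody else receives an equal share.

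The original proof, which is the only one we know of, is elementary. It proceeds through option sets, the sets of amounts an agent may receive after a given report. These sets are determined twice, once from the definition of an agreeable rule and once from the four properties. Each time, peaks above the social endowment are treated separately, and unanimity is used to show that the remaining peaks are attainable.

We prove the same theorem (Theorem~\ref{main}) without these two computations. The key is that, for any rule,
\[
\begin{array}{c}\text{non-obvious manipulability}\\ \text{and the equal division guarantee}\end{array}
\quad\Longleftrightarrow\quad
\text{equal division lower bound},
\]
where the last property says that nobody strictly prefers an equal share to what they receive (Lemma~\ref{key}). This equivalence involves neither unanimity nor own-peak-onliness, and it settles the incentive part of both directions of the theorem. What remains concerns only welfare: an agent who misses their peak might rank the amount received last, so that amount must be the equal share. The same argument covers individual endowments and sufficiently rich subdomains, such as that of continuous preferences with a unique peak (Proposition~\ref{general}).

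Several ingredients come from earlier work. Securing an equal share by asking for it, letting all other agents ask for it, and changing a preference while keeping its peak are devices from the proofs of \cite{ab2025a,ab2025b}. The selection we associate with a rule is that of \cite{ab2025b}. Our contribution is to extract Lemma~\ref{key} and to show that it makes the description of the option sets unnecessary. Each half of the lemma also has relatives in other models. \cite{ortega2022} show that proportional direct mechanisms for cake-cutting pass the worst-case test. In housing markets, \cite{demoor2026} and \cite{doi2026} derive non-obvious manipulability from individual rationality and an efficiency condition. In the opposite direction, \cite{ekici2026} observe that a strategy-proof rule for reallocating objects is individually rational if every agent who ranks their endowment first keeps it.

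Section~\ref{prelim} sets out the model. Section~\ref{agreeable} defines agreeable rules and proves the characterization. Section~\ref{further} treats individual endowments and subdomains, and Section~\ref{final} contains some closing comments.

\section{Preliminaries}\label{prelim}

We keep the model and definitions of \cite{ab2025b}. The set of agents is $N=\{1,\ldots,n\}$, with $n\geq 2$, and the social endowment is $\Omega>0$. We write
\[
e=\frac{\Omega}{n}
\]
for \textbf{equal division}. Let $\mathcal U$ be the set of complete and transitive relations $R_i$ on $\mathbb R_+$ that have exactly one best element. This element is the \textbf{peak}, $t(R_i)$, and it may exceed $\Omega$. The strict part of $R_i$ is $P_i$. A \textbf{rule} is a function $\varphi:\mathcal U^n\longrightarrow X$, where $X=\{x\in\mathbb R^n_+:\sum_{j\in N}x_j=\Omega\}$ is the set of \textbf{feasible allotments}.

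In the next four properties, the stated condition must hold for all $R\in\mathcal U^n$, $i\in N$, and $R_i'\in\mathcal U$.

\property{Unanimity}{If $\sum_{j\in N}t(R_j)=\Omega$, then $\varphi_i(R)=t(R_i)$.}

\property{Own-peak-onliness}{If $t(R_i')=t(R_i)$, then $\varphi_i(R_i',R_{-i})=\varphi_i(R)$.}

\property{Equal division guarantee}{If $t(R_i)=e$, then $\varphi_i(R)=e$.}

\property{Equal division lower bound}{$\varphi_i(R)\mathrel{R_i}e$.}

The \textbf{option set} of agent $i$ at report $R_i$ is $O^\varphi(R_i)=\{\varphi_i(R_i,R_{-i}):R_{-i}\in\mathcal U^{n-1}\}$. A report $R_i'\in\mathcal U$ is an \textbf{obvious manipulation} of $\varphi$ at $R_i$ when both of the following hold:
\begin{itemize}
\item[(M1)] $\varphi_i(R_i',R_{-i})\mathrel{P_i}\varphi_i(R_i,R_{-i})$ for some $R_{-i}\in\mathcal U^{n-1}$;
\item[(M2)] every $x'\in O^\varphi(R_i')$ satisfies $x'\mathrel{P_i}x$ for some $x\in O^\varphi(R_i)$.
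\end{itemize}

\property{Non-obvious manipulability}{No agent has an obvious manipulation of $\varphi$ at any preference in $\mathcal U$.}

\section{Agreeable rules: definition and characterization}\label{agreeable}

A coalition $S\subseteq N$ is \textbf{agreeable} for $R$ if $\sum_{j\in S}t(R_j)=|S|\,e$. A function $\mathcal S:\mathcal U^n\longrightarrow 2^N$ is an \textbf{agreeable selection} if, for all $R\in\mathcal U^n$, $i\in N$, and $R_i'\in\mathcal U$:
\begin{itemize}
\item[(S1)] $\mathcal S(R)$ is agreeable for $R$;
\item[(S2)] if $t(R_i')=t(R_i)$, then $i$ belongs to both or to neither of $\mathcal S(R)$ and $\mathcal S(R_i',R_{-i})$;
\item[(S3)] if $N$ is agreeable for $R$, that is, if the peaks add up to $\Omega$, then $\mathcal S(R)=N$.
\end{itemize}

\property{Agreeable rule}{There is an agreeable selection $\mathcal S$ such that, for all $R\in\mathcal U^n$ and $i\in N$,}
\begin{equation}\label{form}
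\varphi_i(R)=\begin{cases} t(R_i) & \text{if } i\in\mathcal S(R),\\ e & \text{if } i\notin\mathcal S(R).\end{cases}
\end{equation}

We first trade two of the characterizing properties for a single one.

\begin{lemma}\label{key}
A rule satisfies non-obvious manipulability and the equal division guarantee if and only if it satisfies the equal division lower bound.
\end{lemma}

\begin{proof}
Since peaks are unique, the \emph{lower bound} implies the \emph{guarantee}. So let $\varphi$ satisfy the \emph{guarantee}. We show that the \emph{lower bound} fails exactly when there is an obvious manipulation. Fix $E\in\mathcal U$ with peak $e$, and let $E_{-i}=(E,\ldots,E)$. For all $i\in N$ and $R\in\mathcal U^n$,
\begin{equation}\label{two}
\varphi_i(E,R_{-i})\;=\;e\;=\;\varphi_i(R_i,E_{-i}).
\end{equation}
The left equality is the \emph{guarantee} for $i$. The right one follows from the \emph{guarantee} for the other agents and feasibility.

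If $e\mathrel{P_i}\varphi_i(R)$, the left equality makes $E$ an obvious manipulation at $R_i$: use $R_{-i}$ in (M1) and $x=\varphi_i(R)$ in (M2). Conversely, if $R_i'$ is an obvious manipulation at $R_i$, the right equality gives $e\in O^\varphi(R_i')$, so (M2) gives $e\mathrel{P_i}\varphi_i(R_i,R_{-i})$ for some $R_{-i}$.
\end{proof}

The characterization now follows directly.

\begin{theorem}[\citealp{ab2025b}, Theorem 4]\label{main}
The rules on $\mathcal U^n$ that satisfy unanimity, non-obvious manipulability, own-peak-onliness, and the equal division guarantee are exactly the agreeable rules.
\end{theorem}

\begin{proof}
By Lemma~\ref{key}, it suffices to show that a rule satisfies \emph{unanimity}, \emph{own-peak-onliness}, and the \emph{lower bound} if and only if it is agreeable.

\noindent($\Longleftarrow$) Under \eqref{form}, each agent receives their peak or $e$, so the \emph{lower bound} holds. Condition (S2) gives \emph{own-peak-onliness}, and (S3) gives \emph{unanimity}.

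\noindent($\Longrightarrow$) Set $\mathcal S(R)=\{i\in N:\varphi_i(R)=t(R_i)\}$. This function satisfies (S2) by \emph{own-peak-onliness} and (S3) by \emph{unanimity}. Given $i\notin\mathcal S(R)$, let $x=\varphi_i(R)$, and let $R_i'\in\mathcal U$ have peak $t(R_i)$ and unique worst amount $x$.\footnote{\label{utility}As $x\neq t(R_i)$, we can take the preference represented by $u(y)=|y-x|\big/\big(|y-x|+|y-t(R_i)|\big)$. This continuous function takes values in $[0,1]$, equals $1$ only at $t(R_i)$, and equals $0$ only at $x$.} \emph{Own-peak-onliness} and the \emph{lower bound} give
\[
x=\varphi_i(R_i',R_{-i})\mathrel{R_i'}e,
\]
so $x=e$. Thus \eqref{form} holds. Feasibility then reads $\sum_{j\in\mathcal S(R)}t(R_j)+(n-|\mathcal S(R)|)\,e=ne$, which is (S1).
\end{proof}

\section{Further results}\label{further}

The proof uses very few preferences, and it never uses the equality of the agents' entitlements. Fix a profile of \textbf{individual endowments} $\omega\in X$, and consider the following version of the \emph{equal division guarantee}.

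\property{Endowments guarantee}{For all profiles $R$ and all $i\in N$, if $t(R_i)=\omega_i$, then $\varphi_i(R)=\omega_i$.}

Call a domain $\mathcal D\subseteq\mathcal U$ \textbf{rich for $\boldsymbol\omega$} if it contains
\begin{itemize}
\item[(a)] for each $i\in N$, a preference with peak $\omega_i$; and
\item[(b)] for each $R_i\in\mathcal D$ and each $x\in[0,\Omega]\setminus\{t(R_i)\}$, a preference with peak $t(R_i)$ and unique worst amount $x$.
\end{itemize}
Both $\mathcal U$ and its subdomain of continuous preferences are rich for every $\omega$: use $-|y-\omega_i|$ for (a) and footnote~\ref{utility} for (b). For a rule defined on $\mathcal D^n$, all definitions are read with $\mathcal D$ in place of $\mathcal U$. Such a rule is \textbf{$\boldsymbol\omega$-agreeable} if it satisfies \eqref{form} with $\omega_i$ in place of $e$, for some $\mathcal S$ satisfying (S1)--(S3), where a coalition $S$ is now agreeable for $R$ if $\sum_{j\in S}t(R_j)=\sum_{j\in S}\omega_j$.

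\begin{proposition}\label{general}
Let $\omega\in X$, and let $\mathcal D\subseteq\mathcal U$ be rich for $\omega$. A rule on $\mathcal D^n$ satisfies unanimity, non-obvious manipulability, own-peak-onliness, and the endowments guarantee if and only if it is $\omega$-agreeable.
\end{proposition}

\begin{proof}
By (a), choose $E_j\in\mathcal D$ with peak $\omega_j$ for each $j\in N$. Under the \emph{endowments guarantee}, \eqref{two} becomes
\[
\varphi_i(E_i,R_{-i})=\omega_i=\varphi_i(R_i,E_{-i}).
\]
The proof of Lemma~\ref{key} then shows that \emph{non-obvious manipulability} and the \emph{endowments guarantee} hold together if and only if $\varphi_i(R)\mathrel{R_i}\omega_i$ for all $i$ and $R$. The proof of Theorem~\ref{main} now applies with $\omega_i$ in place of $e$. The preference $R_i'$ is supplied by (b), and feasibility reads $\sum_{j\in\mathcal S(R)}t(R_j)+\sum_{j\notin\mathcal S(R)}\omega_j=\sum_{j\in N}\omega_j$, which is (S1).
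\end{proof}

For $\mathcal D=\mathcal U$, this is Proposition~4 of \cite{ab2025b}, which is stated there without a separate proof. Conditions (S2) and (S3), left implicit in that statement, are included here.

\section{Final remarks}\label{final}

The \emph{equal division guarantee} was introduced as a weakening of the \emph{equal division lower bound}. Lemma~\ref{key} shows that, among \emph{non-obviously manipulable} rules, the two properties coincide. It also shows that agreeable rules can be described with no reference to incentives: they are the \emph{unanimous} and \emph{own-peak-only} rules that meet the \emph{lower bound}.

Like the original statement, Theorem~\ref{main} concerns the worst-case notion (M1)--(M2). The best-case comparison of \cite{troyan2020} adds nothing on domains where every amount in $[0,\Omega]$, and no other, can be a peak, because \emph{unanimity} then makes the peak attainable under truth-telling. On $\mathcal U$ it does matter. Under any agreeable rule, a truthful agent with $t(R_i)>\Omega$ and $\Omega\mathrel{P_i}e$ always receives $e$. By reporting a preference with peak $\Omega$, this agent receives $\Omega$ whenever all other peaks are $0$, and so improves their best case.

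\end{document}
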